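# Lipschitz Interpolation in Closed Loop: Sharp Fixed-Time Rates without Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz interpolation is used in adaptive control to bound the unknown dynamics at the point where the controller is about to act. This paper determines how fast that bound shrinks at a prescribed time $n$, without assuming excitation, mixing or stationarity. We consider bounded $\alpha$-Hölder autoregressive plants with $d$ regressors. The process noise is i.i.d. and bounded, has a bounded density, and has mass of order $\epsilon^\eta$ within $\epsilon$ of its bounds. The controller may be any time-invariant function of the recent outputs, the current interpolation envelopes, a finite mode and a random seed. With $\rho=\alpha/(d+\eta\alpha)$, we prove that the worst-case expected width of the bound at time $n$ has exact order
$$n^{-\rho(1+\eta\rho)/2}.$$
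This is polynomially slower than the rate $n^{-\rho}$ obtained with independent inputs. Under a Hellinger condition satisfied by uniform and truncated Gaussian noise, no predictor has a smaller worst-case order of error. The loss arises because the learnt model can serve as a clock. It disappears if the controller ignores the model, or if the learner restarts at random times. The upper bound follows from a new anti-concentration inequality for Markov chains whose memory is rarely updated. It extends to the LACKI estimator, which does not know the Lipschitz constant, and it gives tracking rates for a model-reference controller.

## 1. Introduction

Lipschitz interpolation, also called non-linear set membership or kinky inference, encloses an unknown function between two envelopes that are guaranteed to contain it (Milanese and Novara, 2004; Beliakov, 2006; Calliess et al., 2020). Predictive controllers use such guarantees to enforce constraints on plants that are only known through data (Canale et al., 2014; Manzano et al., 2020). When the envelopes are updated online, the controller chooses the data from which its own model is learnt. One would like to know that the model is nevertheless accurate at the current operating point, and how accurate it is after $n$ steps.

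Huang, Roberts and Calliess (2023) studied the method under bounded stochastic noise. For independent inputs they proved the uniform rate $(\log n/n)^\rho$, whose exponent also governs boundary regression (Jirak et al., 2014). For dynamical systems they considered the error at the next regressor, $\mathbb E|f(x_{n+1})-\hat f_n(x_{n+1})|$. They obtained a rate only under a regular sampling condition, which requires the loop to keep visiting a whole region with density bounded below. They point out that this condition is hard to verify. They also state that the error tends to zero uniformly over plants without it. That statement needs further assumptions (Proposition 1).

Other guarantees for learning from one trajectory mostly take one of two forms. Some rest on excitation or ergodicity, as in set membership estimation of parametric models (Li et al., 2024; Musavi et al., 2026) and in non-parametric prediction (Kachaiev et al., 2026). Others need no excitation but control a sum of errors over time (Russo and Van Roy, 2013; Liu et al., 2026), which leaves the error at any given time undetermined. Han et al. (2023) treat a given time without a spectral gap, for stationary finite chains without control. We know of no previous fixed-time rate for Lipschitz interpolation under adaptive feedback without an excitation condition.

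Our results concern bounded Hölder plants whose noise satisfies Assumption 1. A *model-based controller* is a time-invariant function of recent outputs, the current envelopes, a finite mode and a random seed. Write $\beta=(1+\eta\rho)/2$, which lies in $(1/2,1)$. The contributions are as follows.

- **(Main Result)** For every model-based controller, the expected width of the envelopes at the next regressor is $O(n^{-\rho\beta})$ at every time $n$ (Theorem 1). The order is exact in the worst case. Under a Hellinger condition on the noise, it is also a lower bound for every predictor (Theorem 4).
- The rate improves to $n^{-\rho}$ for controllers that ignore the model. It also improves to $n^{-\rho}$ for all model-based controllers if the learner restarts at suitable random times (Theorem 3).
- The upper bound holds for LACKI with a known noise bound and an unknown Lipschitz constant (Corollary 1). It also yields a tracking rate for non-affine plants that can realise a contracting reference model (Corollary 2).

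The exponent has a simple interpretation. The envelopes change about $S=n^{1-\eta\rho}$ times in $n$ steps. By reading its model, a controller can therefore tell the time to within $n/\sqrt S=n^\beta$ steps. It can then enter an unexplored region just $n^\beta$ steps before time $n$. The difficult part is to prove that no controller can keep better time, although it can observe waiting times and influence what is written into the model. This is the content of Theorem 2.

The closest probabilistic work is that of Norris, Peres and Zhai (2014). For a chain with $k$ states, they show that a state is first hit at time $t>k$ with probability at most $k/t$. For reversible chains and $t\ge4k+4$ they improve this to $\sqrt{2k}/t$. We borrow two of their devices: averaging over an intermediate time, and conditioning on a skeleton that makes waiting times independent. Our chains have a continuous state space and are not reversible, and their waiting times need not be mixtures of geometric variables. We replace that structure by a multiscale estimate and Esseen's concentration inequality.

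## 2. Lipschitz Interpolation in Closed Loop: Set-up & Assumptions

All norms are maximum norms. Fix integers $m,s,d_y\ge1$ and $d_u\ge0$, constants $L,M,\bar e>0$, and $\alpha\in(0,1]$. The plant is
$$y_t=f(x_t)+e_t,\qquad x_t=(y_{t-d_y},\dots,y_{t-1},u_{t-d_u},\dots,u_t),\qquad t\ge1.$$
Outputs lie in $\mathcal Y=[-M-\bar e,M+\bar e]^m$ and inputs in $\mathcal U=[0,1]^s$. The regressor space $\mathcal X=\mathcal Y^{d_y}\times\mathcal U^{d_u+1}$ has dimension $d=md_y+s(d_u+1)$ and carries the metric $\mathfrak d(x,x')=\|x-x'\|^\alpha$. We call $u_t$ the *current input* of $x_t$, and we put $r=d_y+d_u$.

The function $f$ belongs to the class $\mathcal F$ of maps $\mathcal X\to[-M,M]^m$ whose components are $L$-Lipschitz for $\mathfrak d$. The initial condition is arbitrary.

**Assumption 1** (Noise). The $e_t$ are i.i.d. in $[-\bar e,\bar e]^m$, with a Lebesgue density $q\le B$. There are $\eta\ge1$ and $\gamma,\Gamma>0$ such that, for every component $j$ and both signs,
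$$\gamma\epsilon^\eta\le\mathbb P(\pm e_t^j>\bar e-\epsilon)\le\Gamma\epsilon^\eta,\qquad 0<\epsilon\le\bar e .$$

After enlarging $\Gamma$, the upper bound holds for all $\epsilon>0$. Uniform and truncated Gaussian noise satisfy the assumption with $\eta=1$. Throughout,
$$\rho=\frac{\alpha}{d+\eta\alpha}<1,\qquad \beta=\frac{1+\eta\rho}{2},\qquad \rho\beta=\frac{\alpha(d+2\eta\alpha)}{2(d+\eta\alpha)^2}.$$

**Definition 1** (Envelopes). Let $M_0=M+2\bar e+L\operatorname{diam}_{\mathfrak d}\mathcal X$. Starting from $\overline f_0=M_0$ and $\underline f_0=-M_0$, define componentwise
$$\overline f_t(x)=\min\{\overline f_{t-1}(x),\ y_t+\bar e+L\mathfrak d(x,x_t)\},$$
$$\underline f_t(x)=\max\{\underline f_{t-1}(x),\ y_t-\bar e-L\mathfrak d(x,x_t)\}.$$
The *model* is $\mathcal E_t=(\underline f_t,\overline f_t)$, and its *width at the next regressor* is
$$W_t=\|\overline f_t(x_{t+1})-\underline f_t(x_{t+1})\|.$$

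For $t\ge1$ the constant $M_0$ is inactive, and $\hat f_t=(\overline f_t+\underline f_t)/2$ is the usual Lipschitz interpolation predictor. The envelopes are $L$-Lipschitz and enclose $f$. Hence $W_t\le2M_0$ and $\|\hat f_t(x_{t+1})-f(x_{t+1})\|\le W_t/2$.

**Definition 2** (Model-based controller). A model-based controller with $\Sigma$ modes is a Borel map $\kappa$, not depending on $t$, that sets
$$(u_{t+1},\sigma_{t+1})=\kappa(y_{t-d_y+1},\dots,y_t,\ \mathcal E_t,\ \sigma_t,\ \omega_{t+1}).$$
The mode $\sigma_t$ lies in $\{1,\dots,\Sigma\}$. The seeds $\omega_t$ are i.i.d. uniform on $[0,1]^s$ and independent of the noise.

**Remark 1.** No continuity or stability is required of $\kappa$. For a fully observed state ($d_y=1$, $d_u=0$), the definition covers every robust, optimistic or certainty-equivalent predictive controller that solves a time-invariant problem determined by the state and the envelopes, with a fixed tie-breaking rule. Periodic references and quantised past inputs can be stored in the mode. Exact past inputs and real-valued warm starts are not covered, since they can hold a step counter.

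Constants $c,C>0$ may change from line to line. They depend on the parameters above, but not on $f$, $\kappa$, the initial condition or $n$.

## 3. Fixed-Time Convergence Rates

**Theorem 1** (Main result). *Suppose Assumption 1 holds. For every $f\in\mathcal F$, every model-based controller with $\Sigma$ modes, every initial condition, and all $n\ge1$ and $\epsilon>0$,*
$$\mathbb P(W_n>\epsilon)\le C\epsilon^{-1/\rho}n^{-\beta},\qquad \mathbb E W_n\le Cn^{-\rho\beta}.$$

The proof converts a bound on the total number of bad times into a bound at one time. The conversion is a general fact about Markov chains.

**Theorem 2** (Clock inequality). *Let $(Z_t)$ be a time-homogeneous Markov chain on a standard Borel space, and let $\mathcal R$ be a measurable set of states. Put*
$$\tau=\inf\{t\ge1:Z_t\in\mathcal R\},\qquad S_n=\#\{1\le t\le n:Z_t\in\mathcal R\}.$$
*Suppose that there are $K\ge1$, an integer $r\ge1$ and a probability kernel $(\nu_z)$ such that*
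$$\mathbb P_z(Z_{t+r}\in\cdot\,,\ \tau>t+r)\le K\,\mathbb P_z(\tau>t)\,\nu_z(\cdot)\quad\text{for all $z$ and $t\ge0$.}\tag{1}$$
*Let $g\ge0$ be measurable, with $\sup_z\mathbb E_z\sum_{t\ge0}g(Z_t)\le N$. Then, for $\delta\in(0,1)$ and $1\le S\le n^{1-\delta}$,*
$$\sup_z\mathbb E_z\big[g(Z_n)\mathbf 1\{S_n\le S\}\big]\le C(K,r,\delta)\,\frac{N\sqrt S}{n}.$$

*Proof.* See Appendix A. ∎

Visits to $\mathcal R$ represent writes to memory. Condition (1) is an upper bound on the law of the state between writes. It implies neither irreducibility nor mixing, and $\nu_z$ may depend on the memory in any measurable way.

To apply the theorem, put $I_t=\mathbf 1\{\mathcal E_t\ne\mathcal E_{t-1}\}$, with $I_0=0$, and
$$Z_t=(x_{t+1},\sigma_{t+1},\mathcal E_t,I_t),\qquad \mathcal R=\{I=1\}.$$
This is a time-homogeneous Markov chain. Its model component ranges over the compact set of pairs of $L$-Lipschitz functions with $-M_0\le\underline f\le f\le\overline f\le M_0$.

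**Lemma 1** (Domination). *This chain satisfies (1) with $r=d_y+d_u$ and $K=\Sigma(B|\mathcal Y|)^r$. The measure $\nu_z=\nu_{\mathcal E}$ depends on $z$ only through its model $\mathcal E$.*

*Proof.* Suppose the model equals $\mathcal E$ at times $t,\dots,t+r$. The oldest input in $x_{t+r+1}$ is $u_{t+d_y+1}$. It is computed from $y_{t+1},\dots,y_{t+d_y}$, the mode $\sigma_{t+d_y}$, a seed and $\mathcal E$. Consequently
$$Z_{t+r}=\Psi_{\mathcal E}(\sigma_{t+d_y},\ y_{t+1},\omega_{t+2},\dots,y_{t+r},\omega_{t+r+1})$$
for a Borel map $\Psi_{\mathcal E}$ that does not depend on $t$. Given $Z_0,\dots,Z_t$, the listed outputs and seeds have joint density at most $B^r$ on $(\mathcal Y\times[0,1]^s)^r$. Let $\nu_{\mathcal E}$ be the image under $\Psi_{\mathcal E}$ of the uniform law on $\{1,\dots,\Sigma\}\times(\mathcal Y\times[0,1]^s)^r$. Summing over the values of the mode gives (1). ∎

The first part of the next lemma is the familiar counting argument behind cumulative error bounds.

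**Lemma 2** (Bad times and updates). *From any initial state of the chain:*

*(a) $\mathbb E\sum_{t\ge0}\mathbf 1\{W_t>\epsilon\}\le C\epsilon^{-1/\rho}$ for all $\epsilon>0$. This holds for any causal choice of inputs.*

*(b) $\mathbb P(S_n>Cn^{1-\eta\rho})\le\exp(-n^{1-\eta\rho})$ for all $n\ge1$.*

*Proof.* (a) Since $W_t\le2M_0$, we may assume $\epsilon\le\bar e$. Partition $\mathcal X$ into at most $C\epsilon^{-d/\alpha}$ cells of $\mathfrak d$-diameter at most $\epsilon/(8L)$. Give each cell $2m$ *faces*, an upper and a lower one for each component.

The upper face $j$ of a cell is *closed* at the first time that $x_t$ lies in the cell and $e_t^j<-\bar e+\epsilon/4$. From then on, for every $x$ in the cell,
$$\overline f^{\,j}(x)-f^j(x)\le\epsilon/4+2L\mathfrak d(x,x_t)\le\epsilon/2.$$
Lower faces are treated symmetrically.

If $W_t>\epsilon$, the cell containing $x_{t+1}$ has an open face. This face closes at time $t+1$ with conditional probability at least $\gamma(\epsilon/4)^\eta$. There are at most $C\epsilon^{-d/\alpha}$ closures, and $d/\alpha+\eta=1/\rho$. This proves (a).

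(b) Since $\overline f_t^{\,j}$ is $L$-Lipschitz, it changes only if $y_{t+1}^j+\bar e<\overline f_t^{\,j}(x_{t+1})$. This requires $e_{t+1}^j<-\bar e+W_t$. The same reasoning applies to the lower envelope. The conditional probability $p_t$ of $I_{t+1}=1$ is therefore at most $2m\Gamma W_t^\eta$.

Use the faces of part (a) at all levels $\epsilon_i=2^{-i}\bar e$, down to the first level $\epsilon_*\le\bar e n^{-\rho}$. Let $D_t$ indicate that one of these faces closes at time $t$, and let $q_t$ be the conditional probability of $D_{t+1}=1$. Then
$$\sum_tD_t\le C\sum_i\epsilon_i^{-d/\alpha}\le Cn^{1-\eta\rho}.$$
If $W_t>\epsilon_*$, the largest level below $W_t$ is at least $cW_t$, so $q_t\ge cW_t^\eta$. In all cases, therefore, $p_t\le C_0(q_t+n^{-\eta\rho})$.

Choose $a>0$ with $(e^a-1)C_0=1/2$. For $I,D\in\{0,1\}$,
$$e^{aI-D}\le1+(e^a-1)I-(1-e^{-1})D .$$
Hence $e^{aI_{t+1}-D_{t+1}}$ has conditional expectation at most $1+n^{-\eta\rho}$. It follows that $\mathbb Ee^{aS_n}\le\exp(Cn^{1-\eta\rho})$, and Markov's inequality gives (b). ∎

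*Proof of Theorem 1.* We may assume that $n$ is large and $\epsilon\le2M_0$. Apply Theorem 2 with
$$g=\mathbf 1\{W>\epsilon\},\qquad N=C\epsilon^{-1/\rho},\qquad S=Cn^{1-\eta\rho},\qquad \delta=\eta\rho/2 .$$
Lemmas 1 and 2 give
$$\mathbb P(W_n>\epsilon)\le C\epsilon^{-1/\rho}n^{-\beta}+\exp(-n^{1-\eta\rho}),$$
and the last term is absorbed by the first. Since $\rho<1$, integrating $\min\{1,C\epsilon^{-1/\rho}n^{-\beta}\}$ over $\epsilon$ gives the bound on the mean. ∎

The factor $\beta$ can be removed by preventing the model from revealing the time.

**Definition 3** (Random restarts). At each time $t\ge1$, before $u_{t+1}$ is computed, the learner restarts with probability $1/t$, independently of everything else. A restart sets $\mathcal E_t=\dots=\mathcal E_{t+r}=\mathcal E_0$. Updating then resumes as in Definition 1.

**Theorem 3.** *Suppose Assumption 1 holds and $f\in\mathcal F$. Then*
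$$\mathbb P(W_n>\epsilon)\le C\epsilon^{-1/\rho}n^{-1},\qquad\mathbb EW_n\le Cn^{-\rho}$$
*in each of the following cases:*

*(i) any model-based controller with $\Sigma$ modes is used with random restarts, and $W_n$ is the width of the restarted model;*

*(ii) there are no restarts, and the controller does not depend on its argument $\mathcal E_t$.*

*Proof.* (i) The last restart time $R\le n$ is uniform on $\{1,\dots,n\}$, because $j^{-1}\prod_{i=j+1}^n(1-1/i)=1/n$. Given $R=j\le n-r$, the proof of Lemma 1 shows that the law of $Z_{j+r}$ is at most $K\nu_{\mathcal E_0}$. From then until time $n$ the chain runs without restarts. Thus
$$\mathbb P(W_n>\epsilon)\le\frac rn+\frac Kn\sum_{t\ge0}\mathbb P_{\nu_{\mathcal E_0}}(W_t>\epsilon).$$
Apply Lemma 2(a), recall that $W_n\le2M_0$, and integrate over $\epsilon$.

(ii) Restarts would leave the trajectory unchanged and could only widen the envelopes. The claim therefore follows from (i). ∎

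Restarts have a pathwise cost: the model is briefly uninformative about $\log n$ times in $n$ steps. Theorem 3 concerns the error at a prescribed time.

Table 1 summarises the rates. For a scalar first-order Lipschitz plant with one input and uniform noise, the two exponents are $\rho=1/3$ and $\rho\beta=2/9$.

| Feedback | Condition on the trajectory | Expected error at time $n$ | Source |
|---|---|---|---|
| General | Regular sampling | $O((\log n/n)^\rho)$ | Huang et al. (2023) |
| Ignores the model | None | $\Theta(n^{-\rho})$ | Theorems 3, 4 |
| Model-based | None | $\Theta(n^{-\rho\beta})$ | Theorems 1, 4 |
| Model-based, random restarts | None | $\Theta(n^{-\rho})$ | Theorems 3, 4 |
| Has a step counter | None | $\Theta(1)$ | Proposition 1 |

*Table 1. The last four rows give the worst-case order of $\mathbb EW_n$ under Assumption 1.*

## 4. Online Learning: Lower Bounds

The lower bounds on the width need only Assumption 1. To extend them to all predictors, we need the noise to carry no more information than its boundary suggests.

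**Assumption 2** (Hellinger condition). With $\mathbf b$ the first coordinate vector, there is a constant $B'$ such that
$$\int\big(\sqrt{q(e+a\mathbf b)}-\sqrt{q(e)}\big)^2\,de\le B'|a|^\eta\quad\text{for all }a\in\mathbb R .$$

This holds for independent uniform or truncated Gaussian components. It also holds for independent components with density proportional to $(\bar e^2-z^2)^{\eta-1}$, where $1\le\eta<2$.

A *predictor* $\tilde f_n$ is any measurable function of the outputs up to time $n$ and the inputs and seeds up to time $n+1$. It may depend on the controller and the noise law.

**Theorem 4.** *Suppose Assumption 1 holds, and fix an initial condition.*

*(i) For every sufficiently large $n$, there is a model-based controller with one mode such that $\mathbb EW_n\ge cn^{-\rho\beta}$ when $f=0$. If Assumption 2 also holds, then under this controller*
$$\inf_{\tilde f_n}\ \sup_{f\in\mathcal F}\ \mathbb E\|\tilde f_n-f(x_{n+1})\|\ge cn^{-\rho\beta}.$$

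*(ii) There is a single model-based controller such that, when $f=0$, we have $\mathbb EW_n\ge n^{-\rho\beta}/\log n$ for infinitely many $n$.*

*(iii) For i.i.d. uniform inputs, the conclusions of (i) hold with $n^{-\rho}$ in place of $n^{-\rho\beta}$.*

The controller in (i) stays in one operating region until the model is accurate at enough test points, and then moves to a second region. Two lemmas, proved in Appendix B, describe these phases.

For a closed cube $A\subset\mathcal U$ of positive volume, let $a_A$ be an affine bijection from $[0,1]^s$ onto $A$. Extend the i.i.d. sequence $(e_t,\omega_t)$ to $t\le0$. The *reference samples* for $A$ are
$$\xi_t=(x_t^A,e_t),\qquad x_t^A=\big(e_{t-d_y},\dots,e_{t-1},a_A(\omega_{t-d_u}),\dots,a_A(\omega_t)\big).$$
Let $\mathcal H_t$ be generated by $(e_j,\omega_j)_{j\le t}$.

**Lemma 3** (A timer inside the model). *Fix $A$. For all large $n$ there are an integer-valued Borel function $\mathsf N$ of the model, a threshold $\vartheta$, a margin $\Delta\asymp n^{1-\beta}$ and an integer $J\asymp n^\beta$, with constants depending on $A$, that have the following properties.*

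*(a) $\mathsf N(\mathcal E_0)=0$, and $\mathsf N$ does not decrease when samples are added. For samples with $y^1\ge-\bar e$, adding or replacing one sample changes $\mathsf N$ by at most one.*

*(b) Let $N_t$ be the value of $\mathsf N$ on the model built from $\xi_1,\dots,\xi_t$. With probability at least $0.95$,*
$$N_{n-3J}<\vartheta-\Delta\quad\text{and}\quad N_{n-J}>\vartheta+\Delta .$$
*In particular, $\vartheta>\Delta$.*

*(c) Almost surely $\mathsf N$ reaches $\vartheta$ along any sequence of samples that eventually agrees with $(\xi_t)$.*

**Lemma 4** (Error in a newly entered region). *Fix a cube $A'$ and $\delta_0>0$. Let $H\le n$ be sufficiently large, and fix a controller. Say that a plant is* late *if there is an event $G\in\mathcal H_{n-r}$ of probability at least $0.9$ on which*

- *$\operatorname{dist}(u_t,A')\ge\delta_0$ for $1\le t\le n-H$, and*
- *$u_t=a_{A'}(\omega_t)$ for $n-r<t\le n+1$.*

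*There is $c>0$, depending on $A'$, such that the following hold.*

*(a) If $f=0$ is late, then $\mathbb EW_n\ge cH^{-\rho}$.*

*(b) Suppose Assumption 2 holds. Suppose also that every $f\in\mathcal F$ is late that satisfies $f^1\ge0$ and vanishes whenever the current input is at distance at least $\delta_0$ from $A'$. Then every predictor has expected error at least $cH^{-\rho}$ for one such $f$.*

*Proof of Theorem 4.* (i) Take disjoint closed cubes $A,A'$, and let $\delta_0$ be their distance. Use the timer of Lemma 3 for $A$, and set
$$u_{t+1}=\begin{cases}a_A(\omega_{t+1}),&\mathsf N(\mathcal E_t)<\vartheta,\\ a_{A'}(\omega_{t+1}),&\text{otherwise.}\end{cases}$$
Let $T$ be the first time that $\mathsf N(\mathcal E_t)\ge\vartheta$. By monotonicity, the inputs lie in $A$ up to time $T$ and in $A'$ afterwards.

Suppose $f$ vanishes whenever the current input lies in $A$. Then the actual samples equal the reference samples for $r<t\le T$. Hence $|\mathsf N(\mathcal E_t)-N_t|\le r<\Delta$ for $t\le T$, once $n$ is large. By Lemma 3(b), the event
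$$G=\{n-3J<T\le n-J\}$$
has probability at least $0.95$. Since $J\ge r$ for large $n$, it belongs to $\mathcal H_{n-r}$. Lemma 4 with $H=3J$ proves both claims.

(ii) Fix pairwise disjoint closed cubes $A_1,A_2,\dots$ in $\mathcal U$. We choose horizons $n_j$ recursively. Timer $j$ is the timer for $A_j$ and $n_j$, with parameters $\vartheta_j,\Delta_j,J_j$. It has *rung* once its count reaches $\vartheta_j$. The controller uses $a_{A_j}(\omega_{t+1})$, where $j$ is the first timer that has not rung. If there is no such timer, it acts arbitrarily.

Let $T_j$ be the first time at which timers $1,\dots,j$ have all rung, with $T_0=0$. The law of $T_j$ depends only on these timers. By induction and Lemma 3(c), $T_j$ is almost surely finite. We may therefore choose $n_j$ so large that
$$\Delta_j>n_{j-1}+1,\qquad \mathbb P(T_{j-1}+r<\Delta_j)\ge0.95,$$
where $n_0=0$.

On the event $\{T_{j-1}+r<\Delta_j\}$, timer $j$ has not rung by time $T_{j-1}$. Moreover, fewer than $\Delta_j$ of the samples up to time $T_j$ differ from the reference samples for $A_j$. As in (i), it follows that $n_j-3J_j<T_j\le n_j-J_j$ with probability at least $0.9$.

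Timer $j+1$ cannot ring by time $n_j$, because $\vartheta_{j+1}>n_j+1$. Thus Lemma 4(a) applies with $A'=A_{j+1}$ and $\delta_0=\operatorname{dist}(A_{j+1},A_1\cup\dots\cup A_j)$. It gives $\mathbb EW_{n_j}\ge c_jn_j^{-\rho\beta}$, where $c_j>0$ does not depend on $n_j$. It remains to require also that $\log n_j\ge1/c_j$.

(iii) Apply Lemma 4 with $A'=\mathcal U$ and $H=n$. ∎

Neither the restriction on the controller nor the assumption of a density can simply be dropped.

**Proposition 1.** *For every $n\ge1$:*

*(a) If inputs may depend on time, there is an input sequence under which every predictor has expected error at least $\min\{M,L\}/2$ for some $f\in\mathcal F$.*

*(b) Let $m=d_y=\alpha=\bar e=1$, $L=2$, $M=1/2$ and $y_0=1$. Let the noise be uniform on $\{-1,1\}$ and the input constant. Then every predictor has expected error at least $1/4$ for some $f\in\mathcal F$.*

*Proof.* (a) Use $u_t=0$ for $t\le n$ and $u_{n+1}=(1,\dots,1)$. Compare $f=0$ with the plant whose only non-zero component is $\min\{M,L\|u\|^\alpha\}$, where $u$ is the current input. They produce the same data.

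(b) Put $a=1/(2^{n+1}-2)$ and $z_t=(2^t-1)a$. Then $z_{n-1}<1/4$ and $z_n=1/2$. Define $\psi(z)=2z+a$ on $[0,z_{n-1}]$. Extend $\psi$ linearly to $[z_{n-1},1/2]$ so that $\psi(1/2)$ is either $0$ or $1/2$. Both choices are $2$-Lipschitz.

Set $f(z\pm1)=\psi(z)$ for $z\in[0,1/2]$. Extend $f$ linearly between these two intervals and by constants outside them. Under both choices $y_t=z_t+e_t$ for $1\le t\le n$, whereas $f(x_{n+1})=\psi(1/2)$ differs by $1/2$. ∎

The noise in (b) satisfies both noise assumptions of Huang et al. (2023). The convergence uniformly in $f$ stated in the first corollary of their Section 4 therefore fails as written. Their argument uses a time after which each ball of a cover is visited either never or infinitely often, and this time depends on $f$. Theorem 1 establishes uniform convergence, with a rate, under Assumption 1 and Definition 2.

## 5. Removing the Lipschitz Constant Assumption

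For $t\ge1$ and each component, the LACKI rule with threshold $2\bar e$ (Calliess et al., 2020) replaces $L$ by
$$L(t)=\max\Big\{0,\ \max_{i,j\le t:\ x_i\ne x_j}\frac{|y_i-y_j|-2\bar e}{\mathfrak d(x_i,x_j)}\Big\}$$
and recomputes the envelopes from all samples. Huang et al. (2023) observe that $L(t)$ may stay too small along a trajectory, and leave the dynamical case open. Convergence of $L(t)$ to the best constant turns out to be unnecessary.

**Corollary 1.** *Suppose Assumption 1 holds and $f\in\mathcal F$. Let the controller be as in Definition 2, with $\mathcal E_t$ replaced by $L(t)$ and the LACKI envelopes. Then the LACKI midpoint predictor satisfies*
$$\mathbb E\|\hat f_n^{\rm LACKI}(x_{n+1})-f(x_{n+1})\|\le Cn^{-\rho\beta}.$$
*The algorithm uses $\bar e$ and $\alpha$, but not $L$ or $M$.*

*Proof.* Work with one component. For $0\le L'\le L$, the triangle inequality gives
$$\min_{i\le t}\{y_i+\bar e+L'\mathfrak d(x,x_i)\}=\inf_{z\in\mathcal X}\{\overline f_t(z)+L'\mathfrak d(x,z)\}.$$
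A symmetric identity holds for the lower envelope. Thus the envelopes with constant $L'$ are functions of $\mathcal E_t$.

We have $L(t)\le L$, and $L(t)$ is the least $L'$ for which these envelopes do not cross. Hence $L(t)$ and the LACKI envelopes are Borel functions of $\mathcal E_t$, and the controller is model-based.

Decreasing the constant tightens both envelopes, so the LACKI predictor lies between $\underline f_t$ and $\overline f_t$. Its error is at most $W_t$, and Theorem 1 applies. ∎

## 6. Connections to Online Learning and Control

We illustrate the result with model-reference control of a plant that need not be affine in its input. Take $d_y=1$ and $d_u=0$. Let $\phi:\mathcal Y\to[-M,M]^m$ be a known contraction with constant $\lambda_\phi<1$. Assume that the plant can realise it: for each $y$ there is $u$ with $f(y,u)=\phi(y)$.

At time $t$, apply the lexicographically first input $u$ such that, componentwise,
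$$\underline f_t(y_t,u)\le\phi(y_t)\le\overline f_t(y_t,u).$$
The set of such inputs is compact and non-empty, so this defines a model-based controller. We compare the closed loop with the ideal loop driven by the same noise,
$$y^\circ_{t+1}=\phi(y^\circ_t)+e_{t+1},\qquad y_0^\circ=y_0 .$$

**Corollary 2.** *In this setting, under Assumption 1, $\mathbb E\|y_n-y_n^\circ\|\le Cn^{-\rho\beta}$. With random restarts, the bound is $Cn^{-\rho}$. Here $C$ also depends on $\lambda_\phi$.*

*Proof.* Both $f(x_{t+1})$ and $\phi(y_t)$ lie between the envelopes at $x_{t+1}$. Therefore
$$\|y_{t+1}-y^\circ_{t+1}\|\le\lambda_\phi\|y_t-y_t^\circ\|+W_t,$$
and so $\|y_n-y_n^\circ\|\le\sum_{t<n}\lambda_\phi^{n-1-t}W_t$. The terms with $t<n/2$ are exponentially small. Apply Theorem 1 or Theorem 3 to the others. ∎

## 7. Conclusion

For bounded Hölder plants with noise satisfying Assumption 1, Lipschitz interpolation needs no excitation to be accurate at a prescribed time. Its worst-case expected width under model-based feedback has exact order $n^{-\rho\beta}$. The gap from $n^{-\rho}$ is explained by how precisely the model reveals the time, and random restarts close it.

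The analysis relies on process noise with a bounded density and on exact observation of the outputs. It does not cover deterministic plants with only observational noise. For noise that violates Assumption 2, we have determined the rate of the guaranteed bound, but not that of the best point predictor.

## Appendix A. Proof of Theorem 2

We use the following inequality of Esseen (1968); see also Petrov (1995, Chapter 2). Let $X_1,\dots,X_i$ be independent real random variables, with independent copies $X_j'$. For an absolute constant $C_E$ and every $\lambda>0$,
$$\sup_x\mathbb P\Big(x\le\sum_jX_j\le x+\lambda\Big)\le C_E\Big(\sum_j\mathbb E\min\{1,(X_j-X_j')^2/\lambda^2\}\Big)^{-1/2}.\tag{2}$$

In this appendix constants depend only on $K,r,\delta$. Put $k=\max\{3,\lceil1/\delta\rceil\}$. Let $\lambda_0$ be the largest power of four not exceeding $n/(4S)$, so that
$$\lambda_0>n/(16S)\ge n^\delta/16 .$$
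If $\lambda_0<4r$, then $n$ is bounded and the theorem follows from $\mathbb Eg(Z_n)\le N$. We therefore assume $\lambda_0\ge4r$. The letter $\lambda$ ranges over powers of four with $\lambda\ge\lambda_0$.

**Step 1: killing and conditioning.** At each step, independently with probability $1/n$, send the chain to an absorbing state $\dagger$. Include $\dagger$ in $\mathcal R$ and set $g(\dagger)=0$. The bound $N$ remains valid. So does (1) for $z\ne\dagger$, because killing multiplies its left side by $(1-1/n)^{t+r}$ and its right side by $(1-1/n)^t$. The chain survives through time $n$ with probability at least $1/4$. It thus suffices to prove the bound for the killed chain.

Let $T_0=0$, and let $T_1,T_2,\dots$ be the successive visits to $\mathcal R$ at positive times. Define the *marks* $V_i=Z_{T_i}$ and the *durations* $\tau_i=T_i-T_{i-1}$. Let $\iota$ be the first index with $V_\iota=\dagger$. For $i>\iota$, set $V_i=\dagger$ and $\tau_i=0$. The killing time has mean $n$, so
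$$\mathbb E\sum_i\tau_i=n,\qquad\mathbb E\iota\le n.\tag{3}$$

Let $\pi(\cdot\mid z,z')$ be the conditional law of $\tau_1$ given $V_0=z$ and $V_1=z'$. Put $\mathcal G_i=\sigma(V_0,\dots,V_i)$. By the strong Markov property, given $\mathcal G_i$ the durations $\tau_1,\dots,\tau_i$ are independent, with laws $\pi(\cdot\mid V_{j-1},V_j)$.

For fixed $\lambda$, define
$$v(z,z')=\mathbb E\min\{1,(X-X')^2/\lambda^2\},\qquad X,X'\ \text{i.i.d. with law }\pi(\cdot\mid z,z'),$$
and put $v_j=v(V_{j-1},V_j)\in[0,1]$. Inequality (2) gives
$$\sup_x\mathbb P(x\le T_i\le x+3\lambda\mid\mathcal G_i)\le C(1+v_1+\dots+v_i)^{-1/2}.\tag{4}$$

**Step 2: a mark cannot reveal a long duration accurately.** Write $F_z(t)=\mathbb P_z(\tau>t)$ and $\bar v(z)=\mathbb E_zv(z,V_1)$. We claim that, for $z\ne\dagger$,
$$F_z(\lambda/4)\le C\bar v(z)+C\lambda^{-k}.\tag{5}$$

Let $w\ge r$ and $l>4w$ be integers. For $2w<t\le4w$, the Markov property at time $t$ and (1) give
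$$\mathbb P_z(\tau=l,\ V_1\in\cdot)\le KF_z(w)\,\mathbb P_{\nu_z}(\tau=l-t,\ V_1\in\cdot).$$
Averaging over the $2w$ values of $t$, we obtain
$$\mathbb P_z(\tau=l,\ V_1\in\cdot)\le\frac{KF_z(w)}{2w}\,\mathbb P_{\nu_z}(V_1\in\cdot).\tag{6}$$
The measure on the right does not depend on $l$.

Put $b=4^{-k}/(2K)$ and $w_0=\max\{r,1/b\}$, and suppose $w_0\le w\le\lambda$. Let $\mu(z')$ be the least median of $\pi(\cdot\mid z,z')$. For each $z'$, at most $2bw+1\le3bw$ integers are within $bw$ of $\mu(z')$. Summing (6) over these integers gives
$$\mathbb P_z(\tau>4w,\ |\tau-\mu(V_1)|<bw)\le\tfrac32KbF_z(w)\le4^{-k}F_z(w).$$

Let $\tau'$ be a conditionally independent copy of $\tau$ given $V_1$. It falls on either prescribed side of the median, inclusively, with probability at least $1/2$. Therefore
$$\mathbb P_z(|\tau-\mu(V_1)|\ge bw)\le2\,\mathbb P_z(|\tau-\tau'|\ge bw)\le\frac{2\lambda^2}{b^2w^2}\,\bar v(z).$$
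Together, these estimates yield
$$F_z(4w)\le4^{-k}F_z(w)+\frac{2\lambda^2}{b^2w^2}\,\bar v(z).$$

Apply this with $w=\lambda/16,\lambda/64,\dots$ for as long as $w\ge w_0$. If there are $\ell\ge0$ such values, then $4^{-\ell}<16w_0/\lambda$, and
$$F_z(\lambda/4)\le4^{-k\ell}+2b^{-2}\,\bar v(z)\sum_{i\ge0}4^{-ki}16^{i+2}.$$
The series converges because $k\ge3$. This proves (5).

**Step 3: averaging over intermediate times.** The *age* at time $t$ is $t-T_i$, where $T_i$ is the last of the times $T_j$ not exceeding $t$. Let $O_\lambda$ count the times $1\le t\le n$ whose age lies in $[\lambda,4\lambda)$.

On $\{S_n\le S\}$, at most $(S+1)\lambda_0\le n/2$ of the times $1,\dots,n$ have age less than $\lambda_0$. Hence
$$\frac n2\,\mathbb E\big[g(Z_n)\mathbf 1\{S_n\le S\}\big]\le\sum_{\lambda\ge\lambda_0}\mathbb E[O_\lambda\,g(Z_n)].\tag{7}$$

Define $G_z(l)=\mathbb E_{\nu_z}g(Z_l)$ for $l\ge0$, and $G_z(l)=0$ for $l<0$. Then $\sum_lG_z(l)\le N$.

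Decompose $O_\lambda$ according to the last visit $T_i$ and the age $a$. Apply the Markov property at $T_i$ and at $T_i+a$. Since $a-r\ge\lambda/4$, condition (1) gives
$$\mathbb E[O_\lambda g(Z_n)]\le K\sum_{i\ge0}\mathbb E\Big[\mathbf 1\{i<\iota\}\,F_{V_i}(\lambda/4)\sum_{a=\lambda}^{4\lambda-1}G_{V_i}(n-T_i-a)\Big].$$
By (4), the conditional expectation of the inner sum given $\mathcal G_i$ satisfies
$$\sum_lG_{V_i}(l)\,\mathbb P(\lambda\le n-l-T_i<4\lambda\mid\mathcal G_i)\le\frac{CN}{\sqrt{1+v_1+\dots+v_i}}.$$
On $\{i<\iota\}$ we have $\bar v(V_i)=\mathbb E[v_{i+1}\mid\mathcal G_i]$. Using (5) and (3), we conclude that
$$\mathbb E[O_\lambda g(Z_n)]\le CN\Big(\mathbb E\sum_{i\ge0}\frac{v_{i+1}}{\sqrt{1+v_1+\dots+v_i}}+n\lambda^{-k}\Big).\tag{8}$$

**Step 4: summation.** Since $0\le v_j\le1$, the sum in (8) is at most $2(\sum_jv_j)^{1/2}$. For non-negative $X,X'$,
$$\min\{1,(X-X')^2/\lambda^2\}\le(X+X')/\lambda .$$
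Thus $\mathbb E\sum_jv_j\le2n/\lambda$ by (3). Jensen's inequality now gives
$$\mathbb E[O_\lambda g(Z_n)]\le CN\big(\sqrt{n/\lambda}+n\lambda^{-k}\big).$$
Summing over powers of four bounds the right side of (7) by
$$CN\big(\sqrt{n/\lambda_0}+n\lambda_0^{-k}\big)\le CN\sqrt S,$$
because $k\delta\ge1$. This proves the theorem. ∎

## Appendix B. Technical Lemmas

For a cube $A$, write $B_A=B^{d_y}|A|^{-(d_u+1)}$. This bounds the density of $x_t^A$.

### Proof of Lemma 3

Put $\epsilon=bn^{-\rho}$ and $h=(\epsilon/L)^{1/\alpha}$, where $b>0$ is a small constant. Let $g_1,g_2,\dots$ be the points of a translate of $3h\mathbb Z^d$ that lie in $\mathcal X$. Define
$$\mathsf N(\mathcal E)=\#\{k:\overline f^{\,1}(g_k)\le\epsilon\},$$
$$E_k=\{(x,y):y^1\ge-\bar e,\ \ y^1+\bar e+L\mathfrak d(x,g_k)\le\epsilon\}.$$
The sets $E_k$ are disjoint. For samples with $y^1\ge-\bar e$, the count $\mathsf N$ is the number of these sets that contain a sample. This proves (a).

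Let $p_k=\mathbb P(\xi_t\in E_k)$ and $p=\sum_kp_k$. Since $x_t^A$ and $e_t$ are independent,
$$p_k\le B_A(2h)^d\,\Gamma\epsilon^\eta\le\frac1{4n}$$
for sufficiently small $b$. Also $p\le\Gamma\epsilon^\eta$.

For a uniformly random translate and small $h$, each $x\in\mathcal X$ is within $2^{-1/\alpha}h$ of some $g_k$ with probability at least $(2^{-1/\alpha}/3)^d$. When this happens, $e^1+\bar e\le\epsilon/2$ implies $(x,e)\in E_k$. We can therefore choose the translate so that $p\ge c\epsilon^\eta$. Thus $p\asymp n^{-\eta\rho}$.

The sample $\xi_t$ depends only on the pairs $(e_j,\omega_j)$ with $t-r\le j\le t$. For $j<t-r$, the samples $\xi_j$ and $\xi_t$ are independent. For $t-r\le j<t$, the independence of $e_t$ from $\xi_j$ gives $\mathbb P(\xi_j,\xi_t\in E_k)\le p_k\Gamma\epsilon^\eta$. Consequently, for $1\le t\le n$ and large $n$,
$$\mathbb EN_t-\mathbb EN_{t-1}\ge\sum_kp_k\,(1-np_k-r\Gamma\epsilon^\eta)\ge p/2.\tag{9}$$

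Resampling one pair $(e_j,\omega_j)$ alters at most $r+1$ samples. The change in $N_t$ is at most the number of old or new versions of these samples that lie in $\bigcup_kE_k$. Its second moment is therefore at most $(2r+2)^2p$. For $t\le n$, the count $N_t$ depends on at most $2n$ pairs. The Efron–Stein inequality gives
$$\operatorname{Var}N_t\le\Delta^2,\qquad\Delta:=(2r+2)\sqrt{np}\asymp n^{1-\beta}.$$

Set $J=\lceil16\Delta/p\rceil\asymp n^\beta$ and $\vartheta=\mathbb EN_{n-2J}$. For large $n$ we have $3J<n$. By (9),
$$\mathbb EN_{n-3J}\le\vartheta-8\Delta,\qquad\mathbb EN_{n-J}\ge\vartheta+8\Delta .$$
By Chebyshev's inequality, (b) fails with probability at most $2/49<0.05$.

Finally, each $E_k$ with $p_k>0$ almost surely contains infinitely many reference samples. The number of such sets is at least $\vartheta$. This proves (c). ∎

### Proof of Lemma 4

Put $\epsilon=bH^{-\rho}$ and $h=(\epsilon/L)^{1/\alpha}$, with $b>0$ to be chosen. On $G$, the regressor $x_{n+1}$ consists of outputs generated after time $n-r$ and inputs of the form $a_{A'}(\omega_t)$ with $t>n-r$. Hence its conditional density given $\mathcal H_{n-r}$ is at most $B_{A'}$.

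**(a)** If $W_n\le\epsilon$, then $\overline f_n^{\,1}(x_{n+1})\le\epsilon$. Some $t\le n$ must therefore satisfy
$$e_t^1+\bar e\le\epsilon\quad\text{and}\quad\|x_t-x_{n+1}\|\le h .$$
For large $H$ we have $h<\delta_0$, so on $G$ this requires $t>n-H$. Use the conditional density bound for $t\le n-r$, and only the noise bound for the last $r$ times. This gives
$$\mathbb P(G,\ W_n\le\epsilon)\le H\,\Gamma\epsilon^\eta B_{A'}(2h)^d+r\Gamma\epsilon^\eta\le Cb^{1/\rho}+r\Gamma\epsilon^\eta .$$
The right side is at most $0.1$ for small $b$ and large $H$. Hence $\mathbb EW_n\ge0.8\,\epsilon$.

**(b)** We use an Assouad-type argument, localised at the random point $x_{n+1}$.

*The family.* Tile $\mathbb R^d$ by half-open cubes of side $\ell=\Lambda h$, where $\Lambda$ is a large constant. Keep the cubes $Q_k$ that meet the set of regressors whose current input lies in $A'$. Define
$$\varphi_k(x)=\min\{\epsilon,\ L\operatorname{dist}(x,Q_k^c)^\alpha\},$$
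and call $\{\varphi_k=\epsilon\}$ the *core* of $Q_k$.

For a vector of bits $\theta$, let $f_\theta$ have first component $\max_k\theta_k\varphi_k$ and all other components zero. For large $H$ we have $\epsilon\le M$ and $\ell<\min\{1,\delta_0\}$. Each $f_\theta$ then satisfies the conditions in (b), and so is late. Draw $\theta$ uniformly and include it in every $\mathcal H_t$.

*Reduction to likelihood ratios.* Let $\theta^{(k)}$ be $\theta$ with bit $k$ flipped. The controller is the same function of the observations under both plants. Their likelihood ratio is therefore $\prod_{t\le n}R_{t,k}$, where
$$R_{t,k}=\frac{q(y_t-f_{\theta^{(k)}}(x_t))}{q(y_t-f_\theta(x_t))}.$$
On the core of $Q_k$ the two plants differ by $\epsilon$. Pairing $\theta$ with $\theta^{(k)}$ shows that every predictor has average risk at least
$$\frac\epsilon2\sum_k\mathbb E\Big[\mathbf 1\{x_{n+1}\in\text{core of }Q_k\}\,\min\Big\{1,\prod_{t\le n}R_{t,k}\Big\}\Big].\tag{10}$$

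*Bounding the ratios.* On $G$, the factors with $t\le n-H$ equal one. For the others, put $\chi_{t,k}=\sqrt{R_{t,k}}-1$. Let $\mathbb E_t$ denote expectation given $\mathcal H_{t-1}$ and $\omega_t$. Assumption 2 gives
$$\mathbb E_t\chi_{t,k}^2\le B'\epsilon^\eta\mathbf 1\{x_t\in Q_k\},\qquad|\mathbb E_t\chi_{t,k}|\le B'\epsilon^\eta\mathbf 1\{x_t\in Q_k\}.\tag{11}$$
With sums over $n-H<t\le n-r$, define
$$U_k=\sum_t\chi_{t,k}^2+\sum_t|\mathbb E_t\chi_{t,k}|+\Big(\sum_t(\chi_{t,k}-\mathbb E_t\chi_{t,k})\Big)^2 .$$
By (11) and the orthogonality of martingale differences, $\sum_k\mathbb EU_k\le3B'\epsilon^\eta H$.

If $U_k\le1/4$, then each $|\chi_{t,k}|$ in these sums is at most $1/2$. The inequality $\log(1+\chi)\ge\chi-\chi^2$ then shows that the product of the corresponding $R_{t,k}$ is at least $e^{-2}$.

*Exceptional events.* The variable $U_k$ is $\mathcal H_{n-r}$-measurable. The conditional density bound and Markov's inequality give
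$$\sum_k\mathbb P(G,\ x_{n+1}\in Q_k,\ U_k>1/4)\le12B_{A'}\ell^dB'\epsilon^\eta H\le C\Lambda^db^{1/\rho}.$$
The parts of the cubes outside their cores have total volume at most $C/\Lambda$. Thus
$$\mathbb P(G,\ x_{n+1}\text{ lies in no core})\le C/\Lambda .$$
For each of the last $r$ times, (11) gives $\mathbb P(\min_kR_{t,k}<1/4)\le4B'\epsilon^\eta$.

Choose $\Lambda$ large, then $b$ small, and then $H$ large, so that these exceptional probabilities sum to at most $0.4$. With probability at least $1/2$, the point $x_{n+1}$ then lies in the core of a cube $Q_k$ for which $\prod_{t\le n}R_{t,k}\ge e^{-2}4^{-r}$. By (10), the average risk is at least $e^{-2}4^{-r-1}\epsilon$. This proves (b). ∎
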